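# REPEATED ROBUST NASH LEARNING: AN EXACT CHARACTERIZATION OF THE DYNAMICS OF REFERENCE REFRESH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nash learning from human feedback (NLHF) is often run in rounds, with each output serving as the next reference policy. For a single preference kernel, this is a proximal-point method that removes the bias of KL regularization. We ask what the same procedure does for robust NLHF, where an adversary also selects the kernel, and we characterize the dynamical systems it can contain. A self-map of a compact subset of $\mathbb R^d$ embeds affinely in the procedure if and only if its squared increments are bounded by the Bregman divergence of a Lipschitz convex function. Every Lipschitz map qualifies. The embedding is exact, exists at every regularization strength and with arbitrarily small ambiguity, and uses $d+2$ responses, which is optimal. With two responses the procedure always converges. With three, convergence is undecidable, and one fixed instance contains every continuous map of the Cantor set. On larger response sets, two scenarios suffice to approximate any continuous map of a cube, or to drive the worst-case win rate from almost $1/2$ to almost $0$. Finally, giving the opponent a separate reference in each scenario restores an $O(1/T)$ guarantee for the averaged policy, for every compact ambiguity set.

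## 1 INTRODUCTION

NLHF aligns a policy by solving a zero-sum preference game in which both players pay a KL penalty for leaving a reference policy (Munos et al., 2024). The penalty stabilizes training but biases the solution. A standard remedy is *reference refresh*: solve the regularized game, make the solution the new reference, and repeat (Perolat et al., 2021; Wang et al., 2025; Liu et al., 2026). For instance, Liu et al. (2026, Theorem 1) prove that if the unregularized game has a full-support equilibrium, then the refreshed policies converge to an equilibrium, whatever the regularization strength.

Robust NLHF replaces the single preference kernel by an ambiguity set (Gupta et al., 2025; Ahmed et al., 2026). Anonymous (2027) shows that the robust game becomes convex–concave once the adversary is lifted to a joint law over scenarios and responses, and gives convergent algorithms for it. In particular, each reference $r$ determines a unique robust leader $\Phi(r)$. That work keeps $r$ fixed. We ask what happens when its solution is used as the next reference:

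*Which dynamics can the iteration $r_{t+1}=\Phi(r_t)$ have?*

Every round solves a convex–concave game exactly, so one might expect the proximal-point theory to carry over. However, that theory needs each player to be anchored at its own previous strategy. In nominal NLHF the two strategies coincide, and one reference serves both. In robust NLHF the opponent plays differently in each scenario, and the refresh overwrites all of these strategies with the leader's. We show that this mismatch leaves almost no restriction on the dynamics. Our contributions are the following.

**An exact characterization.** We give a necessary and sufficient condition for a map to embed affinely in some $\Phi$ (Theorem 3.1). Every such map in dimension $d$ can be realized with $d+2$ responses, for any regularization strength, using kernels arbitrarily close to indifference. The number $d+2$ is optimal, and the embedded system attracts in the one remaining direction.

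**Universality with three responses.** Two responses always give convergence. Three give attracting cycles of any period, undecidable convergence, and a single instance that contains every zero-dimensional compact dynamical system (Theorem 3.4).

**Failure with two scenarios.** A kernel and its reversal can approximate any continuous map of a cube by large movements of the policy (Theorem 4.2). On six responses, they can make the iteration converge to a policy that almost always loses, although its first round is almost optimal (Proposition 4.1).

**A convergent refresh.** We refresh the opponent's reference separately in each scenario. This rule stores one additional vector and agrees with ordinary refresh for a single kernel. Its averaged policy approaches the unregularized robust value at rate $O(1/T)$ (Theorem 5.1).

### 1.1 Related Work

**Robust and iterative alignment.** The robust Nash objectives cited above have been analyzed with a fixed reference. Khalaf et al. (2026) study an unregularized counterpart, the robust lottery, for model evaluation. Chen et al. (2026) show that iterative IPO with evolving sampling and reference policies can oscillate or collapse. There, each round responds to a given sampling policy. Here, each round solves the entire game, which is the procedure that removes such oscillations in the nominal case. We know of no earlier analysis of reference refresh for robust NLHF.

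**Arbitrary dynamics from optimization.** The closest precedents come from growth theory. Boldrin & Montrucchio (1986) show that any $C^2$ map is the policy function of a concave dynamic program. Mitra & Sorger (1999) extend this to Lipschitz maps and give conditions linking the policy to its value function. Our criterion is in the same spirit, and assembling an objective from tangent pieces goes back to Afriat (1967). Those constructions may choose a general concave objective. Ours may choose only a set of skew-symmetric matrices, and the state enters only through two prescribed KL terms.

**Complex dynamics in games.** Andrade et al. (2021) show that replicator dynamics on general matrix games approximate arbitrary flows. Andrade et al. (2022) prove that these dynamics are Turing complete, with a bound of $\binom{76}{18}+1$ on the number of actions. Our results concern a different update. It runs in discrete time with reciprocal preferences, and for it we obtain both an exact characterization and the optimal number of actions.

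## 2 PRELIMINARIES

**The robust game.** Fix a prompt with $m$ responses. A reciprocal kernel is a matrix $A\in[0,1]^{m\times m}$ with $A_{ij}+A_{ji}=1$. An *instance* consists of a nonempty compact set $\mathcal A$ of reciprocal kernels and a number $\tau>0$. For a full-support reference $r\in\Delta_m$, the robust leader is

$$\Phi(r):=\arg\max_{\pi\in\Delta_m}\ \min_{A\in\mathcal A,\ \nu\in\Delta_m}\big\{\pi^\top A\nu-\tau\,\mathrm{KL}(\pi\|r)+\tau\,\mathrm{KL}(\nu\|r)\big\}.$$

Reference refresh is the iteration $r_{t+1}=\Phi(r_t)$. We write $R:=\log(1/\min_j r_{0,j})$. The unregularized worst-case win rate and its optimum are

$$g_0(\pi):=\min_{A\in\mathcal A,\,\nu\in\Delta_m}\pi^\top A\nu,\qquad V_0:=\max_\pi g_0(\pi)\le\tfrac12 .$$

**Eliminating the opponent.** Associate with $A$ the skew-symmetric matrix $B=(A-\frac12\mathbf 1\mathbf 1^\top)/\tau$, and let $\mathcal B$ be the set of these matrices. Logarithms, exponentials, quotients and products $\odot$ of vectors are coordinatewise, and $|\cdot|$ is the Euclidean norm. The opponent's best reply is $\nu_B\propto r\odot e^{B\pi}$. Substituting it shows that $\Phi(r)$ minimizes $F(\pi,r):=\max_{B\in\mathcal B}F_B(\pi,r)$, where

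$$F_B(\pi,r):=\mathrm{KL}(\pi\|r)+\log\sum_j r_je^{(B\pi)_j}=\mathrm{KL}(\pi\|\nu_B).\tag{1}$$

The last equality uses $\pi^\top B\pi=0$. The function $F_B$ is strictly convex in $\pi$. It is also convex in $B$, so a set and its convex hull define the same $\Phi$. Modulo multiples of $\mathbf 1$,

$$\nabla_\pi F_B=\log(\pi/r)-B\nu_B,\qquad \nabla_rF_B=(\nu_B-\pi)/r.\tag{2}$$

Lemma B.1 shows that $\Phi$ is continuous and preserves full support.

## 3 REFERENCE REFRESH: AN EXACT CHARACTERIZATION

Let $d\ge1$, let $X\subset\mathbb R^d$ be nonempty and compact, and let $f:X\to X$. An instance *realizes* $f$ if there is an injective affine map $\iota:\mathbb R^d\to\{\pi\in\mathbb R^m:\mathbf 1^\top\pi=1\}$ that sends $X$ to full-support policies and satisfies

$$\Phi(\iota(x))=\iota(f(x))\qquad(x\in X).$$

Thus one round of alignment performs exactly one step of $f$. We call $f$ *Bregman-dominated* if there are bounded functions $\psi:X\to\mathbb R$ and $\xi:X\to\mathbb R^d$ such that

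$$|f(x)-f(z)|^2\le\psi(x)-\psi(z)-\xi(z)^\top(x-z)\qquad(x,z\in X).\tag{3}$$

In that case $\psi$ is the restriction of a Lipschitz convex function with subgradients $\xi$. Every map with Lipschitz constant $M$ satisfies (3), with $\psi(x)=M^2|x|^2$ and $\xi=\nabla\psi$.

### 3.1 Realizable maps

**Theorem 3.1 (Exact characterization).** *The following are equivalent.*

1. *Some instance realizes $f$.*
2. *The map $f$ is Bregman-dominated.*
3. *For every $\tau>0$ and $0<\rho\le1/2$, the map $f$ is realized at regularization $\tau$ by a compact convex set of kernels on $d+2$ responses, all with entries in $[\frac12-\rho,\frac12+\rho]$.*

For necessity, the optimal loss $\min_\pi F(\pi,\iota(x))$, corrected by a quadratic and rescaled, serves as $\psi$. For sufficiency, we single out two responses, $+$ and $-$, and embed $X$ among the policies that weight them equally. For each $z\in X$ we build two scenarios, exchanged by swapping $+$ and $-$, whose robust leader at reference $\iota(z)$ is $\iota(f(z))$.

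The difficulty is that all these pairs belong to one ambiguity set, so the adversary could use the pair built for $z$ at another state $x$. Lemma B.2 shows that skew-symmetry leaves enough freedom to prescribe each pair's loss and its slope in the reference as well. We make them follow the tangent planes of $\psi$. Inequality (3) then ensures that at each state the intended pair is a worst case.

**Proposition 3.2 (The number of responses is optimal).** *The map $x\mapsto-x$ on the unit ball of $\mathbb R^d$ is not realized by any instance with at most $d+1$ responses. Moreover, with two responses, every orbit of $\Phi$ converges.*

**Remark 1 (Bradley–Terry evaluators suffice).** The convex hull of the kernels of strict rankings contains a neighborhood of the indifferent kernel (McGarvey, 1953). Indeed, averaging the rankings $(i,j,\text{rest})$ and $(\text{reversed rest},i,j)$ leaves only the comparison of $i$ with $j$ untied. A smaller neighborhood remains when each ranking is replaced by a sufficiently close Bradley–Terry kernel. For small $\rho$, the ambiguity set in Theorem 3.1 therefore arises from a compact convex set of mixture weights over a fixed finite panel of Bradley–Terry evaluators.

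### 3.2 Attraction and universality

The realized system does not depend on starting with exactly equal weights on $+$ and $-$. Let $v=e_+-e_-$. Every policy on $d+2$ responses can be written uniquely as $\iota(x)+sv$ with $x\in\mathbb R^d$ and $s\in\mathbb R$.

**Proposition 3.3 (Transverse attraction).** *The instance in Theorem 3.1(3) can be chosen so that, for some $\lambda<1$, $s_0>0$ and $C<\infty$, and for all $x\in X$ and $|s|\le s_0$,*

$$\Phi(\iota(x)+sv)=\iota(x')+s'v,\qquad |s'|\le\lambda|s|,\qquad|x'-f(x)|\le C\sqrt{|s|}.$$

Suppose that $f(X)$ lies in the interior of $X$. Then an open set of references follows $f$ with geometrically vanishing one-step errors. For example, let $X$ consist of $n$ disjoint closed intervals, and let $f$ send each one to the midpoint of the next, cyclically. This gives an attracting cycle of period $n$ on three responses.

The next result uses the freedom to choose $X$. Its first part also uses the fact that (3) admits maps that are not Lipschitz.

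**Theorem 3.4 (Three responses).** *Fix $\tau>0$ and $0<\rho\le1/2$. Among instances with three responses, regularization $\tau$, and entries within $\rho$ of $1/2$, the following exist.*

*(a) A single instance such that every continuous self-map of a zero-dimensional compact metric space is topologically conjugate to a restriction of $\Phi$. Every continuous self-map of any compact metric space is a factor of a restriction of this $\Phi$. In particular, $\Phi$ has a compact invariant set of infinite topological entropy.*

*(b) A single instance for which it is undecidable whether the orbit of a given rational reference converges.*

Part (a) is impossible for any locally Lipschitz update in finite dimension, since such an update has finite entropy on every compact invariant set. It therefore separates robust refresh from smooth learning rules such as multiplicative weights.

## 4 TWO SCENARIOS

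The construction above may use infinitely many scenarios, and its policies stay close together. We now take $\mathcal A=\{A,A^\top\}$, which models two evaluators with opposite preferences. We first show that refresh can destroy the robustness gained in the first round.

**Proposition 4.1 (Convergence to a losing policy).** *For every $\varepsilon>0$ there is a set $\{A,A^\top\}$ on six responses with $V_0\ge\frac12-\varepsilon$ and the following property. For every $\tau>0$, the orbit of the uniform reference converges to a policy $r_\infty$, and*

$$g_0(r_1)\ge V_0-2\tau\log6,\qquad g_0(r_\infty)\le\varepsilon .$$

The leader first abandons a dominated response. Because the reference is shared, the opponent loses access to that response too. The leader then moves to a policy that only the abandoned response could exploit. Averaging the iterates does not help, since the averages have the same limit.

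**Theorem 4.2 (Approximate universality).** *Let $f:[0,1]^d\to[0,1]^d$ be continuous and let $\varepsilon>0$. There are a finite response set, labeled by points of $\mathbb R^d$, and a set $\{A,A^\top\}$ with the following property. For every sufficiently small $\tau$, there are a continuous injective family of policies $(r_x)_{x\in[0,1]^d}$ and a continuous self-map $\tilde f$ of the cube such that*

$$\Phi(r_x)=r_{\tilde f(x)},\qquad|\tilde f(x)-f(x)|\le\varepsilon .$$

*Moreover, $r_x$ gives probability at least $1-\varepsilon$ to responses whose labels lie within $\varepsilon$ of $x$.*

The family is exactly invariant, so the statement applies to all rounds. For example, let $d=1$ and let $f$ map both $[0.2,0.4]$ and $[0.6,0.8]$ onto $[0,1]$. For $\varepsilon<0.1$, the image of each interval under $\tilde f$ covers both. Some orbit therefore visits the two intervals in any prescribed order, and every switch moves the policy by at least $1-2\varepsilon$ in total variation.

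The next bound explains why persistent large steps require small $\tau$, and why the movements in Theorem 3.1 must be small on average when $\rho\ll\tau$.

**Proposition 4.3 (Average movement).** *Every orbit of every instance satisfies*

$$\frac1T\sum_{t=1}^T\|r_t-r_{t-1}\|_1^2\le\frac{4(1/2-V_0)}{\tau}+\frac{4R}{T}.$$

## 5 SCENARIO-WISE REFERENCES AND CONVERGENCE

We now let the opponent keep its own previous reply in every scenario. These replies are all determined by the sum of the past leaders. Starting from $\pi_0=r_0$ and $S_0=0$, define

$$\begin{aligned}
\mu^A_{t-1}&\propto r_0\odot\exp(AS_{t-1}/\tau),\\
\pi_t&=\arg\max_{\pi}\min_{A\in\mathcal A,\,\nu}\big\{\pi^\top A\nu-\tau\,\mathrm{KL}(\pi\|\pi_{t-1})+\tau\,\mathrm{KL}(\nu\|\mu^A_{t-1})\big\},\\
S_t&=S_{t-1}+\pi_t .
\end{aligned}\tag{4}$$

The first round returns $\Phi(r_0)$. For a single kernel, the symmetry of the equilibrium gives $\mu_t^A=\pi_t$ by induction, so (4) is ordinary refresh.

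**Theorem 5.1 (Convergence).** *For every instance and every $T\ge1$, the average $\bar\pi_T=S_T/T$ satisfies*

$$\frac T\tau\big(V_0-g_0(\bar\pi_T)\big)+\sum_{t=1}^T\mathrm{KL}(\pi_t\|\pi_{t-1})\le2R .$$

*In particular, $V_0-g_0(\bar\pi_T)\le2\tau R/T$ and $\sum_t\|\pi_t-\pi_{t-1}\|_1^2\le4R$.*

This is a Bregman proximal-point argument (Chen & Teboulle, 1993), with the conditional KL of Anonymous (2027) as the opponent's divergence. The scenario marginal has no anchor, so the bound involves neither the number of scenarios nor their dimension. It counts rounds, each of which still solves a robust game. We do not claim that the last iterate converges.

## 6 CONCLUSION

Solving each robust Nash game exactly does not make reference refresh safe. The maps that embed in the resulting iteration are exactly the Bregman-dominated ones, and three responses already give undecidability and infinite entropy. The cause is the reference shared by leader and opponent, and scenario-wise references restore a convergence guarantee. Our examples are worst-case constructions. How often these effects occur for ambiguity sets fitted to preference data remains an empirical question.

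## REFERENCES

S. N. Afriat. The construction of utility functions from expenditure data. *International Economic Review*, 8(1):67–77, 1967.

S. Ahmed, D. Ghosh, D. Tang, Y. Wang, A. Velasquez, and Y. Wang. Robust Nash alignment under preference uncertainty. arXiv:2610.00715, 2026.

G. P. Andrade, R. Frongillo, and G. Piliouras. Learning in matrix games can be arbitrarily complex. In *COLT*, 2021.

G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.

Anonymous. Robust Nash learning from human feedback under preference uncertainty. Under review at *ICLR*, 2027.

M. Boldrin and L. Montrucchio. On the indeterminacy of capital accumulation paths. *Journal of Economic Theory*, 40(1):26–39, 1986.

G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

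Y. Chen, Y. He, M. I. Jordan, and F. Yao. How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180, 2026.

D. Gupta, A. Fisch, C. Dann, and A. Agarwal. Mitigating preference hacking in policy optimization with pessimism. arXiv:2503.06810, 2025.

H. Khalaf, S. L. Wang, D. Halpern, I. Shapira, F. du Pin Calmon, and A. D. Procaccia. Robust AI evaluation through maximal lotteries. arXiv:2602.21297, 2026.

Y. Liu, A. Oikonomou, W. Zheng, Y. Cai, and A. Cohan. COMAL: A convergent meta-algorithm for aligning LLMs with general preferences. In *ICLR*, 2026. arXiv:2410.23223.

D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21(4):608–610, 1953.

T. Mitra and G. Sorger. Rationalizing policy functions by dynamic optimization. *Econometrica*, 67(2):375–392, 1999.

C. Moore. Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, 64(20):2354–2357, 1990.

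R. Munos et al. Nash learning from human feedback. In *ICML*, 2024.

J. Perolat et al. From Poincaré recurrence to convergence in imperfect information games: Finding equilibrium via regularization. In *ICML*, 2021.

M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1):171–176, 1958.

M. Wang et al. Magnetic preference optimization: Achieving last-iterate convergence for language model alignment. In *ICLR*, 2025.

## A PROOFS OF THE MAIN RESULTS

### A.1 Notation

When $m=d+2$, label the responses $1,\dots,d,+,-$. Let $u$ be the uniform policy, let $v=e_+-e_-$, and let $\sigma$ be the permutation matrix exchanging $+$ and $-$. The space

$$E:=\{w:\mathbf 1^\top w=0,\ \sigma w=w\}$$

has dimension $d$ and is orthogonal to $\mathbf 1$ and $v$. From (1),

$$F_{\sigma B\sigma}(\pi,r)=F_B(\sigma\pi,\sigma r).\tag{5}$$

We call $B$ *active* at $r$ if $F_B(\Phi(r),r)=F(\Phi(r),r)$. We abbreviate $\iota(x)$ to $\iota x$.

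### A.2 Proof of Theorem 3.1: exact characterization

Statement 3 clearly implies statement 1.

**Necessity: 1 implies 2.** Suppose that $\iota$ realizes $f$, and put $\phi(x):=F(\iota f(x),\iota x)$. For $z\in X$, let $\alpha_z$ be the law given by Lemma B.1 at $r=\iota z$. Define

$$G_z(y,x):=\int F_B(\iota y,\iota x)\,d\alpha_z(B),\qquad x,y\in\operatorname{conv}X .$$

The set $\iota(\operatorname{conv}X)$ is compact and consists of full-support policies. Hence $\phi$ is bounded, and the gradient and Hessian of $G_z$ have norm at most some $C$ independent of $z$. Lemma B.1, Pinsker's inequality and the injectivity of $\iota$ give a constant $c>0$ with

$$G_z(y,z)\ge\phi(z)+c|y-f(z)|^2 .$$

Let $\xi_0(z):=\nabla_xG_z(f(z),z)$ and $D:=|f(x)-f(z)|$. Taylor's theorem gives

$$\begin{aligned}
\phi(x)\ge G_z(f(x),x)&\ge G_z(f(x),z)+\nabla_xG_z(f(x),z)^\top(x-z)-\tfrac C2|x-z|^2\\
&\ge\phi(z)+cD^2+\xi_0(z)^\top(x-z)-CD|x-z|-\tfrac C2|x-z|^2\\
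&\ge\phi(z)+\xi_0(z)^\top(x-z)+\tfrac c2D^2-C'|x-z|^2,
\end{aligned}$$

where $C'=C/2+C^2/(2c)$. Thus (3) holds with $\psi(x)=\frac2c(\phi(x)+C'|x|^2)$ and $\xi(z)=\frac2c(\xi_0(z)+2C'z)$.

**Sufficiency: 2 implies 3.** Apply Lemma B.2 with $\beta=\min\{1,\rho/\tau\}$. Let $C$ bound the Hessian of $F_B$ in $(\pi,r)$ over all $B$ with $|B_{ij}|\le1$ and all policies with coordinates at least $1/(2m)$. Replace $\psi(x)$ by $\frac C2(\psi(x)+|x|^2)$ and $\xi(z)$ by $\frac C2(\xi(z)+2z)$. Then

$$\tfrac C2\big(|f(x)-f(z)|^2+|x-z|^2\big)\le\psi(x)-\psi(z)-\xi(z)^\top(x-z).\tag{6}$$

Fix a linear isometry $L:\mathbb R^d\to E$. For $\delta>0$, set

$$\iota x:=u+\delta Lx,\qquad B_z:=\mathsf B\big(\iota f(z),\ \iota z,\ \ell_0+\delta^2\psi(z),\ \delta L\xi(z)\big).$$

Since $X$, $\psi$ and $\xi$ are bounded, for small $\delta$ every $B_z$ is defined and every policy in $\iota(X)$ has coordinates at least $1/(2m)$. Let $\mathcal B_0$ be the closure of $\{B_z:z\in X\}$, and let

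$$\mathcal B:=\operatorname{conv}(\mathcal B_0\cup\sigma\mathcal B_0\sigma).$$

The corresponding set $\mathcal A$ is compact and convex. Its members are reciprocal, with entries within $\tau\beta\le\rho$ of $1/2$.

**The intended policy has small loss.** Fix $x\in X$. Expand $F_{B_z}$ around $(\iota f(z),\iota z)$, using the derivatives prescribed by Lemma B.2. With (6), this gives

$$\begin{aligned}
F_{B_z}(\iota f(x),\iota x)&\le\ell_0+\delta^2\Big[\psi(z)+\xi(z)^\top(x-z)+\tfrac C2\big(|f(x)-f(z)|^2+|x-z|^2\big)\Big]\\
&\le\ell_0+\delta^2\psi(x).
\end{aligned}$$

The bound extends to $\mathcal B_0$ by continuity, to $\sigma\mathcal B_0\sigma$ by (5), and to $\mathcal B$ by convexity in $B$. Therefore $F(\iota f(x),\iota x)\le\ell_0+\delta^2\psi(x)$.

**No policy does better.** For any $\pi\in\Delta_m$, put $\bar\pi=(\pi+\sigma\pi)/2\in u+E$. By (5) and convexity in $\pi$,

$$F(\pi,\iota x)\ge\tfrac12F_{B_x}(\pi,\iota x)+\tfrac12F_{B_x}(\sigma\pi,\iota x)\ge F_{B_x}(\bar\pi,\iota x).$$

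The convex function $F_{B_x}(\cdot,\iota x)$ has zero derivative along $E$ at $\iota f(x)$, where its value is $\ell_0+\delta^2\psi(x)$. The right-hand side is therefore at least this value. Thus $\iota f(x)$ minimizes $F(\cdot,\iota x)$, and uniqueness gives $\Phi(\iota x)=\iota f(x)$. ∎

### A.3 Proof of Proposition 3.2: the number of responses

**The reflection.** For $m\le d$ there is no injective $\iota$. Suppose that $m=d+1$ and that the reflection is realized. Then $\Phi(r)=2\iota(0)-r$ on a relatively open set $O\subset\Delta_m$. The function $\phi(r):=F(\Phi(r),r)\ge0$ is locally Lipschitz on $O$, and hence differentiable almost everywhere.

Fix a point $r$ of differentiability. Put $\pi=\Phi(r)$, $w_B=\nu_B-\pi$ and $\chi_B=B\nu_B-\log(\pi/r)$. For active $B$, the smooth function $F_B(2\iota(0)-\cdot,\cdot)$ touches $\phi$ from below at $r$. By (2),

$$\chi_B+w_B/r=\nabla\phi(r)\pmod{\mathbb R\mathbf 1}.$$

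Let $\alpha$ be the law from Lemma B.1, and let $\bar w=\int w_B\,d\alpha$. Since $\int\chi_B\,d\alpha\in\mathbb R\mathbf 1$, we obtain $\chi_B=-(w_B-\bar w)/r$ modulo $\mathbb R\mathbf 1$.

Skew-symmetry gives $w_B^\top B\nu_B=w_B^\top B\pi=w_B^\top\log(\nu_B/r)$. For active $B$, it follows that

$$w_B^\top\chi_B=\mathrm{KL}(\nu_B\|\pi)+\mathrm{KL}(\pi\|\nu_B)\ge\phi(r).$$

Integrating against $\alpha$ yields

$$\phi(r)\le-\int\sum_j\frac{(w_{B,j}-\bar w_j)^2}{r_j}\,d\alpha\le0 .$$

By continuity, $\phi=0$ throughout $O$.

Now fix any $B\in\mathcal B$. By (1), $\nu_B=\pi$ for every $r\in O$, so $\log\pi-\log r=B\pi$ modulo $\mathbb R\mathbf 1$. Take distinct $r,r'\in O$, subtract the two equations, and pair with $\pi-\pi'=-(r-r')$. This gives

$$(\pi-\pi')^\top(\log\pi-\log\pi')=-(r-r')^\top(\log r-\log r').$$

The left side is positive and the right side is negative, a contradiction.

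**Two responses.** Write $\pi=(y,1-y)$, $\theta=\log(r_1/r_2)$, $b=B_{12}$ and $\Lambda(t)=\log(1+e^t)$. Then

$$F_B=y\log y+(1-y)\log(1-y)-y(\theta+b)+\Lambda(\theta+b).$$

Only the extreme values $b_0\le b_1$ of $b$ matter. At

$$y^\star=\int_0^1\Lambda'\big(\theta+b_0+t(b_1-b_0)\big)\,dt,$$

the two extreme losses agree. Their derivatives in $y$ are nonnegative for $b_0$ and nonpositive for $b_1$, so $y^\star$ minimizes their maximum. Since $y^\star$ increases with $r_1$, every orbit is monotone and hence converges in $\Delta_2$. ∎

### A.4 Proof of Proposition 3.3: transverse attraction

Let $h$ and $B^0$ be as in Lemma B.2. Choose $\kappa$ and $\lambda$ with $2h<\lambda\kappa<\kappa<2\operatorname{artanh}h$. By continuity, there are a relatively open ball $O$ centered at $u$ and a neighborhood of $B^0$ on which

$$v^\top\nabla_\pi F_B(\pi,r)\le-\kappa,\qquad|v^\top\nabla_rF_B(\pi,r)|\le\lambda\kappa\qquad(\pi,r\in O).\tag{7}$$

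Take $\delta$ so small that $\mathcal B_0$ lies in this neighborhood and $\iota(X)\subset O$.

Let $r=\iota x+sv$ and $\pi=\Phi(r)=\iota x'+s'v$. For small $s_0$, the continuity estimate of Lemma B.1 gives $|\pi-\iota f(x)|=O(\sqrt{|s|})$, uniformly in $x\in X$. This proves the bound on $x'$. After decreasing $s_0$, it also gives $r,\pi\in O$.

Suppose that $s'>\lambda|s|$. For every $B\in\mathcal B_0$, equations (5) and (7) give

$$F_B(\pi,r)-F_{\sigma B\sigma}(\pi,r)=\int_{-1}^1\frac{d}{dt}F_B(\iota x'+ts'v,\ \iota x+tsv)\,dt\le-2\kappa(s'-\lambda|s|)<0 .$$

So no member of $\mathcal B_0$ is active. Apply Lemma B.1 to $\mathcal B_0\cup\sigma\mathcal B_0\sigma$, which defines the same $F$ as $\mathcal B$. The resulting law is supported on $\sigma\mathcal B_0\sigma$, where $v^\top\nabla_\pi F_B\ge\kappa$. This contradicts the stationarity condition of that lemma. Hence $s'\le\lambda|s|$. The identity $\Phi(\sigma r)=\sigma\Phi(r)$ gives $-s'\le\lambda|s|$ as well. ∎

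### A.5 Proof of Theorem 3.4: three responses

**A universal shift.** Let $\mathcal C=\{0,1\}^{\{1,2,\dots\}}$ and $k(n)=\lceil3n/2\rceil$. Define $\Theta:\mathcal C\to\mathcal C$ by $(\Theta\omega)_n=\omega_{k(n)}$. The map $k$ is injective, satisfies $k(n)>n$, and omits exactly the integers congruent to $1$ modulo $3$. Every positive integer is therefore uniquely of the form $k^i(3j-2)$ with $i\ge0$ and $j\ge1$. Setting $(c_i)_j=\omega_{k^i(3j-2)}$ conjugates $\Theta$ to the shift on sequences $(c_0,c_1,\dots)$ of points of $\mathcal C$.

Let $\varphi$ be a continuous self-map of a nonempty compact metric space $Y$. If $Y$ is zero-dimensional, identify it with a closed subset of $\mathcal C$. Then $y\mapsto(y,\varphi y,\varphi^2y,\dots)$ conjugates $\varphi$ to a restriction of the shift. For general $Y$, choose a continuous surjection $q:\mathcal C\to Y$. The sequences with $q(c_{i+1})=\varphi(q(c_i))$ for all $i$ form a compact invariant set, and $(c_i)\mapsto q(c_0)$ is a factor map onto $(Y,\varphi)$. Since $\Theta$ contains the full shift on every finite alphabet, its entropy is infinite.

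**Domination.** Embed $\mathcal C$ in $\mathbb R$ by $\omega\mapsto\sum_n\omega_n64^{-n}$. Let $X$ be the image, and let $f:X\to X$ correspond to $\Theta$. For each binary word $w$ of length $n-1$, put $c_w=\sum_{i<n}w_i64^{-i}+64^{-n}/2$. Define

$$\psi(x)=\sum_{n\ge1}4^{-n}\sum_{w\in\{0,1\}^{n-1}}|x-c_w|,\qquad\xi(z)=\sum_{n\ge1}4^{-n}\sum_{w\in\{0,1\}^{n-1}}\operatorname{sign}(z-c_w).$$

Both are bounded on $X$, because $\sum_n2^{n-1}4^{-n}=1/2$.

Suppose that the codes of $x$ and $z$ first differ at position $n$, after a common prefix $w$. Then $x$ and $z$ lie on opposite sides of $c_w$, each at distance at least $64^{-n}/4$. Every summand contributes nonnegatively to the Bregman divergence, and the summand for $w$ contributes $2\cdot4^{-n}|x-c_w|$. Therefore

$$\psi(x)-\psi(z)-\xi(z)(x-z)\ge256^{-n}/2 .$$

The codes of $f(x)$ and $f(z)$ can differ at position $i$ only if $k(i)\ge n$, which forces $i\ge(2n-1)/3$. Hence

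$$|f(x)-f(z)|\le2\cdot64^{-(2n-1)/3}=8\cdot16^{-n}.$$

So (3) holds with $128\psi$ and $128\xi$. Theorem 3.1 with $d=1$ proves (a).

**Undecidability.** We use a digit encoding of machine configurations, as in Moore (1990). Fix a Turing machine with an undecidable halting problem. Make its halting configurations stationary, and add to its state a bit that flips at every step before halting.

Write a configuration as $\omega=(\text{state},a_0,a_1,a_{-1},a_2,a_{-2},\dots)$, with tape cells indexed relative to the head. Code states and symbols by integers in $\{0,\dots,K-1\}$, with blank equal to $0$. Map $\omega$ to $\sum_n2\omega_n(2K)^{-n}$, and let $X$ be the compact image of all configurations.

Two configurations that first differ at position $n$ have codes at distance between $(2K)^{-n}$ and $(2K)^{1-n}$. If two configurations agree in their first $n\ge2$ positions, their successors agree in their first $n-2$ positions. The step map is therefore Lipschitz on $X$, and Theorem 3.1 realizes it with three responses.

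Take $Lx=x(-2,1,1)^\top/\sqrt6$ and $\delta\in\sqrt6\,\mathbb Q$. Every finite input then gives a computable rational reference. If the machine halts, the orbit of this reference is eventually constant. Otherwise, the first digit changes at every step and the orbit does not converge. This proves (b). ∎

### A.6 Proofs of Proposition 4.1 and Theorem 4.2: two scenarios

**A reduction.** Let $H\in\mathbb R^{n\times n}$ satisfy $|H_{ij}|+|H_{ji}|\le1/2$ for all $i,j$. On the response set $[n]\times\{\pm1\}$, define the reciprocal kernel

$$A_{(j,t),(i,s)}=\tfrac12+tH_{ji}-sH_{ij}.$$

Call a policy *balanced* if it is invariant under flipping all signs, and identify it with its marginal on the types $[n]$. Flipping signs exchanges $A$ and $A^\top$. By uniqueness of the leader, $\Phi$ preserves balanced policies when $\mathcal A=\{A,A^\top\}$. For balanced $y$ and $r$,

$$F(y,r)=\mathrm{KL}(y\|r)+\log\sum_jr_j\cosh\frac{(Hy)_j}{\tau},\qquad g_0(y)=\tfrac12-\max_j|(Hy)_j| .$$

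The first-order condition for $y=\Phi(r)$ is

$$y_i\propto r_i\exp\Big(-\frac1\tau\sum_j\omega_jH_{ji}\Big),\qquad\omega_j=\frac{r_j\sinh((Hy)_j/\tau)}{\sum_kr_k\cosh((Hy)_k/\tau)}.\tag{8}$$

**Proof of Proposition 4.1.** Let $\eta=\min\{\varepsilon/3,1/12\}$ and

$$H=\begin{pmatrix}2\eta&\eta&3\eta\\2\eta&\eta&3\eta\\2\eta&\frac12-3\eta&3\eta\end{pmatrix}.$$

Then $g_0(e_1)=\frac12-2\eta$ and $g_0(e_2)=3\eta$. All entries of $H$ lie in $[\eta,\frac12]$. In every round, therefore,

$$\Omega:=\sum_j\omega_j\ge\tanh(\eta/\tau),\qquad0\le\omega_3\le r_3\sinh(1/(2\tau)).$$

By (8),

$$\log\frac{y_3}{y_1}=\log\frac{r_3}{r_1}-\frac{\eta\Omega}{\tau},\qquad\log\frac{y_2}{y_1}\ge\log\frac{r_2}{r_1}+\frac{\eta\Omega-\omega_3/2}{\tau}.$$

The first relation shows that the mass of type $3$ tends to zero geometrically, so $\omega_3\to0$. The second then shows that the ratio of the masses of types $2$ and $1$ tends to infinity. The orbit thus converges to $e_2$. The bound for the first round is Theorem 5.1 with $T=1$. ∎

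**Proof of Theorem 4.2: construction.** Perturb $f$ slightly and decrease $\varepsilon$. We may then assume that $\varepsilon<1$ and that the closed $\varepsilon$-neighborhood of the image of $f$ lies in the cube.

Put $b(z)=f(z)-z$, so that $|b|\le\sqrt d$. Choose $\theta>0$ such that $|b(z)-b(x)|\le\varepsilon/2$ whenever $|z-x|\le\theta$. Choose $M\ge1$ with $M\theta^2/2\ge12d+2$. Let the types be a finite product grid $G\subset[0,M]^d$ that contains the corners and is an $\varepsilon/2$-net. Label each response by its type. For $w,w'\in G$, define

$$\kappa(w)=1+dM+\tfrac12(1-1/M)|w|^2,\qquad\widetilde H_{ww'}=\kappa(w)-b(w/M)^\top w'\ge1 .$$

Let $H=c\widetilde H$ with $c=1/(4\max\widetilde H)$. This matrix does not depend on $\tau$. Put $N=c/\tau$, and for $x\in\mathbb R^d$ let $r_x$ be the balanced policy with

$$r_x(w)\propto\exp(-N|w-x|^2/2).$$

This family is continuous, and it is injective because $G$ affinely spans $\mathbb R^d$. For $x\in[0,1]^d$, its mass outside distance $\varepsilon$ of $x$ is at most $|G|e^{-3N\varepsilon^2/8}$. This is at most $\varepsilon$ for large $N$.

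**Invariance.** Let $x\in[0,1]^d$ and $y=\Phi(r_x)$. Since $H_{ww'}$ is affine in $w'$, equation (8) gives exactly

$$y=r_{x'},\qquad x'=x+\sum_w\omega_w\,b(w/M).$$

Set $\tilde f(x)=x'$, which is continuous because $\Phi$ is. The weights $\omega_w$ are nonnegative and sum to at most $1$, so $|x'|\le2\sqrt d$. For $|w|\ge5\sqrt d$, it follows that $r_{x'}(w)/r_{x'}(0)\le e^{-5dN/2}$. The mean $\bar w=\sum_wy_ww$ therefore satisfies $|\bar w|\le6\sqrt d$ for large $N$, uniformly in $x$.

**Approximation.** We have $(Hy)_w/\tau=N(\kappa(w)-b(w/M)^\top\bar w)\ge N$. Hence $\omega_w=(1+O(e^{-2N}))p_w$, where $p$ is the probability vector

$$p_w\propto r_x(w)e^{(Hy)_w/\tau}\propto\exp\Big(-N\Big[\tfrac M2|w/M-x|^2+b(w/M)^\top\bar w\Big]\Big).$$

The second term in the bracket has absolute value at most $6d$. At a grid point nearest to $Mx$, the bracket is thus at most $6d+\frac12$. Wherever $|w/M-x|>\theta$, it is at least $6d+2$. The latter points have total $p$-mass at most $|G|e^{-N}$. Consequently $|x'-x-b(x)|\le\varepsilon/2+o(1)$ as $N\to\infty$, uniformly in $x$. For small $\tau$, this gives $|\tilde f-f|\le\varepsilon$, and $\tilde f$ maps the cube into itself. ∎

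### A.7 Proof of Proposition 4.3: average movement

Let $\pi=\Phi(r)$. Take $\alpha$ from Lemma B.1, and put $s=\int B\nu_B\,d\alpha$. By (2), $\log(\pi/r)=s+c\mathbf 1$, where $c=\mathrm{KL}(\pi\|r)-\pi^\top s$. Also,

$$-\pi^\top B\nu_B=\nu_B^\top B\pi=\mathrm{KL}(\nu_B\|r)+\log\sum_jr_je^{(B\pi)_j}.$$

Equation (1), Pinsker's inequality and the triangle inequality now give

$$c=\int\big[\mathrm{KL}(\pi\|\nu_B)+\mathrm{KL}(\nu_B\|r)\big]\,d\alpha\ge\tfrac14\|\pi-r\|_1^2 .$$

If $\pi^\circ$ maximizes $g_0$, then $(\pi^\circ)^\top s\ge-(\frac12-V_0)/\tau$. Therefore

$$\mathrm{KL}(\pi^\circ\|r)-\mathrm{KL}(\pi^\circ\|\pi)=(\pi^\circ)^\top s+c\ge\tfrac14\|\pi-r\|_1^2-\frac{1/2-V_0}{\tau}.$$

Summing along the orbit and using $\mathrm{KL}(\pi^\circ\|r_0)\le R$ proves the claim. ∎

### A.8 Proof of Theorem 5.1: scenario-wise references

Let $\Lambda_B(S)=\log\sum_jr_{0,j}e^{(BS)_j}$. Since $\mu^A_{t-1}\propto r_0\odot e^{BS_{t-1}}$, eliminating $\nu$ from (4) shows that $\pi_t$ minimizes $\mathrm{KL}(\pi\|\pi_{t-1})+D_t(\pi)$, where

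$$D_t(\pi)=\max_{B\in\mathcal B}\big[\Lambda_B(S_{t-1}+\pi)-\Lambda_B(S_{t-1})\big].$$

The function $D_t$ is convex and Lipschitz, so $\pi_t$ has full support. Let $\pi^\circ$ maximize $g_0$. First-order optimality gives the three-point inequality

$$\mathrm{KL}(\pi_t\|\pi_{t-1})+D_t(\pi_t)\le D_t(\pi^\circ)+\mathrm{KL}(\pi^\circ\|\pi_{t-1})-\mathrm{KL}(\pi^\circ\|\pi_t).\tag{9}$$

On the right, $D_t(\pi^\circ)\le\max_{B,j}(B\pi^\circ)_j=(\frac12-V_0)/\tau$. On the left, the increments telescope for each fixed $B$, so

$$\sum_{t=1}^TD_t(\pi_t)\ge\max_B\Lambda_B(S_T)\ge\max_{B,j}(BS_T)_j-R=\frac T\tau\Big(\frac12-g_0(\bar\pi_T)\Big)-R .$$

Summing (9) proves the main inequality. The bound on the steps follows from Pinsker's inequality. ∎

## B AUXILIARY LEMMAS

### B.1 Optimality and continuity

**Lemma B.1.** *Let $r$ have full support. Then $\pi^+=\Phi(r)$ has full support, and there is a probability law $\alpha$ on the active matrices such that*

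$$\int\nabla_\pi F_B(\pi^+,r)\,d\alpha\in\mathbb R\mathbf 1,\qquad\int F_B(\pi,r)\,d\alpha\ge F(\pi^+,r)+\mathrm{KL}(\pi\|\pi^+)\quad(\pi\in\Delta_m).$$

*Moreover, $\|\Phi(r)-\Phi(r')\|_1^2\le4\|\log r-\log r'\|_\infty$ for all full-support $r,r'$.*

*Proof.* The function $(\pi,\alpha)\mapsto\int F_B(\pi,r)\,d\alpha$ is continuous, convex in $\pi$ and affine in $\alpha$. Both domains are compact and convex, with the weak topology on laws. By the minimax theorem (Sion, 1958), there is a saddle point $(\pi^+,\alpha)$.

The law $\alpha$ is supported on active matrices, and $\pi^+$ minimizes $\int F_B(\cdot,r)\,d\alpha$. This function is the negative entropy plus a smooth convex function. Its minimizer is therefore interior and stationary, and its Bregman divergence dominates KL. This proves the displayed claims.

Let $\eta=\|\log r-\log r'\|_\infty$ and $\pi'=\Phi(r')$. By (1), $|F(\pi,r)-F(\pi,r')|\le2\eta$ for every $\pi$. Hence

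$$\mathrm{KL}(\pi'\|\pi^+)+\mathrm{KL}(\pi^+\|\pi')\le F(\pi',r)-F(\pi^+,r)+F(\pi^+,r')-F(\pi',r')\le4\eta .$$

Pinsker's inequality completes the proof. ∎

### B.2 Prescribing the loss and slope of a scenario

**Lemma B.2.** *Let $m=d+2$ and $\beta>0$. There are $h\in(0,1)$, $\ell_0>0$, and a continuous map $\mathsf B$ on a neighborhood of $(u,u,\ell_0,0)$ in $(u+E)^2\times\mathbb R\times E$ with the following properties. The matrix $B=\mathsf B(\pi,r,\ell,q)$ is skew-symmetric, has $|B_{ij}|<\beta$, and satisfies*

$$F_B(\pi,r)=\ell,\qquad w^\top\nabla_\pi F_B(\pi,r)=0,\qquad w^\top\nabla_rF_B(\pi,r)=w^\top q\qquad(w\in E).$$

*Furthermore, $B^0:=\mathsf B(u,u,\ell_0,0)$ satisfies*

$$v^\top\nabla_\pi F_{B^0}(u,u)=-2\operatorname{artanh}h,\qquad v^\top\nabla_rF_{B^0}(u,u)=2h .$$

*Proof.* Fix $h\in(0,1)$, to be chosen at the end, and let $\ell_0=-\frac1m\log(1-h^2)$.

**The opponent's reply.** Put

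$$\mu=\pi+r\odot\big(q-(r^\top q)\mathbf 1\big).$$

Near the base point, this is a full-support policy with $\mu_+=\mu_-$, and $\mathrm{KL}(\pi\|\mu)<\ell$. Define $k\in(0,1)$ and $\nu$ by

$$\mathrm{KL}(\pi\|\mu)-\pi_+\log(1-k^2)=\ell,\qquad\nu=\mu+k\mu_+v .$$

Then $\nu$ is a full-support policy with $\mathrm{KL}(\pi\|\nu)=\ell$.

**The images of $\pi$ and $\nu$.** Set

$$a=\log(\nu/r)-\big(\pi^\top\log(\nu/r)\big)\mathbf 1,\qquad b=\log(\pi/r)+\zeta v+c\mathbf 1 .$$

Choose $\zeta$ so that $(\nu-\pi)^\top b=\nu^\top a$. This determines $\zeta$ independently of $c$, because $(\nu-\pi)^\top v=2k\mu_+\ne0$ and $(\nu-\pi)^\top\mathbf 1=0$. Then choose $c$ so that $\nu^\top b=0$. We now have

$$\pi^\top a=0,\qquad\nu^\top b=0,\qquad\pi^\top b=-\nu^\top a .$$

Equivalently, $W^\top Y$ is skew-symmetric, where $W=[\pi\ \ \nu]$ and $Y=[a\ \ b]$.

**Skew-symmetric interpolation.** The matrix $W$ has rank two. With $W^\dagger=(W^\top W)^{-1}W^\top$, define

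$$B=YW^\dagger-(YW^\dagger)^\top-(W^\dagger)^\top W^\top YW^\dagger .\tag{10}$$

This matrix is skew-symmetric and depends continuously on $(\pi,r,\ell,q)$. Moreover,

$$BW=Y-(W^\dagger)^\top(Y^\top W+W^\top Y)=Y.$$

From $B\pi=a$ we get $\nu_B=\nu$, and so $F_B(\pi,r)=\ell$. From $B\nu=b$ and (2), modulo $\mathbb R\mathbf 1$,

$$\nabla_\pi F_B=-\zeta v,\qquad\nabla_rF_B=q+(k\mu_+/r_+)\,v .$$

Since $v\perp E$, these are the required derivatives.

**The base point.** At $(u,u,\ell_0,0)$ we have

$$k=h,\qquad\nu=u+hv/m,\qquad\zeta=\operatorname{artanh}h,\qquad c=-2h\zeta/m .$$

This gives the two derivatives along $v$. As $h\to0$ with $m$ fixed, both $a$ and $b$ equal $hv+O(h^2)$. Therefore

$$B^0u=a=O(h),\qquad B^0v=(m/h)(b-a)=O(h).$$

By (10), $w^\top B^0w'=0$ whenever $w$ and $w'$ are both orthogonal to $u$ and $v$. Together with skew-symmetry, this shows that $B^0=O(h)$. Choose $h$ so that $|B^0_{ij}|<\beta$, and shrink the neighborhood so that this bound persists. ∎
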